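\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\ubar}{\bar{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Best Response in Multi-Sender Persuasion: A Short Hardness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \emph{best-response} problem of multi-sender persuasion, in which one sender designs a signaling policy while the policies of the others stay fixed. Hossain et al.\ (2024) proved that it is NP-hard with two senders, even up to additive error $1/|\Omega|^6$, where $\Omega$ is the set of states. We give a one-page proof that uses only the NP-hardness of Max-Cut. For a graph with $m$ edges we build a game whose best-response value is exactly the maximum cut size divided by $3m$. This identity holds under every tie-breaking rule, whether the responding sender has two signals or arbitrarily many. The same construction gives hardness for a constant additive error, and shows that verifying a Nash equilibrium is coNP-hard, as Hossain et al.\ conjectured.
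\end{abstract}

\section{Introduction}

Bayesian persuasion \citep{KG11} asks what an informed sender should commit to revealing when somebody else makes the decision. With a single sender and enough signals, each signal can be taken to be a recommended action, and the best policy solves a linear program \citep{DX16}.

A second sender changes this. Think of a prosecutor addressing a judge who will also hear from a witness. One piece of evidence from the prosecutor may lead to different verdicts depending on the testimony, so it no longer amounts to one recommendation. \citet[Theorem~3]{HWL24} showed that the resulting best-response problem is NP-hard, even with two senders and additive error $1/|\Omega|^6$.

Their proof, the only one we know of, starts from public persuasion with many receivers. That problem was shown to be hard by \citet{DX17}, using a gap version of graph coloring \citep{KS12}. The reduction of \citeauthor{HWL24} adds one state for each receiver, together with a penalty action that keeps most posteriors nearly balanced between old and new states. It then discards the unbalanced signals, rescales the rest, and adds a signal to restore the prior. Bounding the accumulated error takes five claims, four lemmas, and several large parameters.

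We reduce directly from Max-Cut, and there is no error to bound. The responding sender is paid in just one state, so her utility is an average over the signals she sends in that state. Two comparisons between the receiver's actions show that each such signal is worth at most the size of a cut, and every cut is attained by a two-signal policy (Proposition~\ref{prop:cut}). The hardness theorem follows at once, with the larger error $1/(3|\Omega|^2)$ (Theorem~\ref{thm:main}). Since the correspondence is exact, it also yields hardness for a constant error (Corollary~\ref{cor:constant}) and the coNP-hardness of equilibrium verification (Theorem~\ref{thm:verify}).

\subsection{Additional Related Work}

Competition among senders has been studied in economics by \citet{GK17} and \citet{RC22}, among others. We use the model of \citet{HWL24}, and we keep one idea from their proof: the fixed sender's signal selects which of many decision problems the receiver faces. \citet{VT26} study a learning version of the best-response problem and refer to \citeauthor{HWL24} for the hardness of the offline version. \citet{CCMG20} prove hardness for the related problem in which the receiver has a private payoff type, independent of the state.

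Persuasion is also hard for a lone sender who has too few signals. \citet{DKQ16} prove this with a game in which the receiver guesses an edge of a hypergraph or hedges by guessing a vertex; our receiver likewise chooses between a precise guess and a hedge. Their hardness comes from the limit on signals and disappears once there are as many signals as actions. The reduction of \citeauthor{HWL24} needs no such limit, and neither does ours.

Other ingredients have precedents too. Graph vertices serve as states in \citet{DX17}. In two-state private persuasion, the sender's problem reduces to choosing the signal distribution in one state \citep{AB19}. \citet{BCKS16} derive the hardness of signaling from that of optimizing over a single posterior. On hypergraphs, our cut objective is the unique coverage objective of \citet{DFHS08}. None of the results in this subsection is used in our proofs.

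\section{Model}

\paragraph{Preliminaries}
A state $\omega$ is drawn from a finite set $\Omega$ according to a common prior $\mu_0$. A receiver chooses an action $a$ from a finite set $\A$ and obtains $v(\omega,a)$, while sender $i\in\{1,\dots,n\}$ obtains $u_i(\omega,a)$. All data are rational numbers listed explicitly. We only need $n=2$.

\paragraph{Persuasion}
Let $\Sig$ be a finite set of signals. A \emph{signaling policy} $\pi_i$ gives a distribution $\pi_i(\cdot\mid\omega)$ on $\Sig$ for each state. Play proceeds as follows.
\begin{itemize}
\item The senders publicly commit to $\pi_1$ and $\pi_2$.
\item The state is drawn, and signals $s_i\sim\pi_i(\cdot\mid\omega)$ are drawn independently given the state.
\item The receiver sees $(s_1,s_2)$ and takes an action $a^*(s_1,s_2)$ with the highest posterior expected utility, that is, one maximizing
\[
\sum_{\omega\in\Omega}\mu_0(\omega)\,\pi_1(s_1\mid\omega)\,\pi_2(s_2\mid\omega)\,v(\omega,a).
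\]
\end{itemize}
Ties may be broken by any rule, including one that depends on the policies and the signals.

\begin{definition}
The \emph{ex-ante utility} of sender $i$ is
\[
\ubar_i(\pi_1,\pi_2)=\sum_{\omega,s_1,s_2}\mu_0(\omega)\,\pi_1(s_1\mid\omega)\,\pi_2(s_2\mid\omega)\,u_i\big(\omega,a^*(s_1,s_2)\big).
\]
\end{definition}

\begin{definition}
Given $\pi_2$, the \emph{best-response value} of sender 1 is $\sup_{\pi_1}\ubar_1(\pi_1,\pi_2)$. An \emph{$\eps$-best response} is a policy whose utility is within $\eps$ of this value. A pair $(\pi_1,\pi_2)$ is a \emph{Nash equilibrium} if neither sender can raise her ex-ante utility by changing only her own policy.
\end{definition}

Additive errors depend on the scale of the utilities. \citet{HWL24} scale the responding sender's utility to $[-1,1]$, and ours will take values in $\{0,1\}$.

\section{Theoretical Results}

We first state the correspondence between policies and cuts and deduce the hardness of best response. We then apply the same correspondence to equilibrium verification.

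\subsection{Best Response}

Let $H=(V,E)$ be a hypergraph with $m\ge1$ edges, where repeated edges are allowed and counted separately. We assume that every vertex lies in some edge, since other vertices can be deleted. For $X\subseteq V$, put
\[
c_H(X)=\big|\{e\in E:|e\cap X|=1\}\big|,\qquad
c_H^*=\max_{X\subseteq V}c_H(X),\qquad
N=\sum_{e\in E}(|e|+1).
\]
If $H$ is a graph, then $c_H(X)$ is the size of the cut $(X,V\setminus X)$ and $N=3m$. Larger and smaller edges are needed only in Section~\ref{sec:verify}, and they add nothing to the proof.

\begin{proposition}[Policies and Cuts]\label{prop:cut}
From $H$ one can build in polynomial time a two-sender game with $|V|+1$ states, $|V|+2$ actions, $u_1\in\{0,1\}$ and $u_2\equiv0$, together with a policy $\pi_2$ that uses $m$ signals. The following hold for every tie-breaking rule and every finite set of at least two signals for sender 1.
\begin{enumerate}
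\item[(a)] Given any policy $\pi_1$, one can find in polynomial time a set $X\subseteq V$ with $\ubar_1(\pi_1,\pi_2)\le c_H(X)/N$.
\item[(b)] Given any $X\subseteq V$, one can find in polynomial time a two-signal policy $\pi^X$ with $\ubar_1(\pi^X,\pi_2)=c_H(X)/N$.
\end{enumerate}
In particular, sender 1's best-response value is $c_H^*/N$.
\end{proposition}

The proof is in Appendix~\ref{app:cut}. Informally, the vertices are suspects, and in an extra state $0$ nobody is guilty. Sender 2 is a witness who narrows the suspects down to one edge. The receiver can drop the case, accuse one person, or detain everyone. Sender 1 is paid when one person is accused in state $0$. For that to happen, her signal must cast enough suspicion on one endpoint of the edge, or the case is dropped. It must also cast little suspicion on the other endpoint, or everyone is detained. She does not know which edge the witness will name, so she is looking for a large cut.

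\begin{theorem}[NP-hardness of Best Response]\label{thm:main}
With $n=2$ senders and $u_1\in\{0,1\}$, it is NP-hard to compute an $\eps$-best response for $\eps=1/(3|\Omega|^2)$, and hence for $\eps=1/|\Omega|^6$. Estimating the best-response value within $\eps$ is NP-hard as well. Both statements hold for every tie-breaking rule. They remain true if sender 1 is restricted to two signals, or is allowed any finite number of signals.
\end{theorem}

This contains Theorem~3 of \citet{HWL24}. The proof (Appendix~\ref{app:main}) uses only that the maximum cut size is an integer and is NP-hard to compute. If we use the inapproximability of Max-Cut instead, the error need not shrink with the instance (proof in Appendix~\ref{app:constant}).

\begin{corollary}[Constant Error]\label{cor:constant}
In the setting of Theorem~\ref{thm:main}, computing an $\eps$-best response is NP-hard for every constant $0\le\eps<1/102$.
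\end{corollary}

\subsection{Equilibrium Verification}\label{sec:verify}

A best response could be hard to find and yet easy to recognize. \citet[Section~3.1]{HWL24} point out this gap and conjecture that recognizing an equilibrium is coNP-hard. We confirm the conjecture.

\begin{theorem}[coNP-hardness of Verification]\label{thm:verify}
For every tie-breaking rule, it is coNP-hard to decide whether a given pair of policies is a Nash equilibrium of a given two-sender persuasion game.
\end{theorem}

The proof (Appendix~\ref{app:verify}) adds two vertices to a Max-Cut instance. They provide a set of known value, which is optimal exactly when the original graph has no large cut.

\section{Discussion}

The main difficulty in a reduction to persuasion is usually that the sender's posteriors must average to the prior, which ties her signals together. Paying her in a single state removes this difficulty: she sends her best signal whenever that state occurs, and one unrewarded signal absorbs the remaining probability. All that is left is to design one decision problem for the receiver on one edge.

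Our games have many actions, as do those of \citet{HWL24}, so they do not address the two-action case raised by \citet{VT26}. The PPAD-hardness theorem of \citeauthor{HWL24} for finding an equilibrium is a separate result with its own short proof, and we have not revisited it.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:cut}}\label{app:cut}

\begin{proof}
We construct the game as follows.
\begin{itemize}
\item The states are $\Omega=V\cup\{0\}$, where $0\notin V$. Sender 2 uses one signal for each edge. The prior $\mu_0$ and the policy $\pi_2$ are defined by drawing a uniformly random pair $(\omega,e)$ with $e\in E$ and $\omega\in e\cup\{0\}$. There are $N$ such pairs, so
\begin{equation}\label{eq:joint}
\mu_0(\omega)\,\pi_2(e\mid\omega)=\tfrac1N\,\one\big[\omega\in e\cup\{0\}\big].
\end{equation}
\item The actions are $\mathsf{drop}$, $\mathsf{all}$, and $a_j$ for each $j\in V$. The receiver's utility $v$ is
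\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\mathsf{drop}$ & $a_j$ & $\mathsf{all}$\\
\midrule
state $0$ & $2$ & $0$ & $-1$\\
state $\ell\in V$ & $0$ & $3\cdot\one[\ell=j]$ & $3$\\
\bottomrule
\end{tabular}
\end{center}
\item Sender 1 has $u_1(0,a_j)=1$ for all $j\in V$, and utility $0$ otherwise. Sender 2 has $u_2\equiv0$.
\end{itemize}

Fix a policy $\pi_1$. For a signal $s$ with $\pi_1(s\mid0)>0$, let $r(s)$ be the number of edges $e$ for which the receiver answers $(s,e)$ with one of the actions $a_j$. Sender 1 is paid only in state $0$, so (\ref{eq:joint}) gives
\begin{equation}\label{eq:average}
\ubar_1(\pi_1,\pi_2)=\frac1N\sum_{s:\,\pi_1(s\mid0)>0}\pi_1(s\mid0)\,r(s).
\end{equation}
Fix such a signal $s$, and write $x_\omega=\pi_1(s\mid\omega)$, so that $x_0>0$. By (\ref{eq:joint}), the receiver's expected utilities after $(s,e)$ are, up to a common positive factor,
\begin{equation}\label{eq:scores}
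\mathsf{drop}:\ 2x_0,\qquad\quad
a_j:\ 3x_j\cdot\one[j\in e],\qquad\quad
\mathsf{all}:\ 3\sum_{\ell\in e}x_\ell-x_0.
\end{equation}

\emph{Part (a).} Let $X_s=\{j\in V:3x_j\ge2x_0\}$, a set that does not depend on $e$. Suppose $a_j$ is optimal after $(s,e)$. Comparing it with $\mathsf{drop}$ gives $j\in e$ and $3x_j\ge2x_0$. Comparing it with $\mathsf{all}$ gives
\[
3\sum_{\ell\in e\setminus\{j\}}x_\ell\le x_0<2x_0.
\]
Hence $e\cap X_s=\{j\}$. This proves
\begin{equation}\label{eq:upper}
r(s)\le c_H(X_s).
\end{equation}
The weights $\pi_1(s\mid0)$ in (\ref{eq:average}) sum to $1$. So, among the sets $X_s$, one with the largest value of $c_H$ satisfies (a).

\emph{Part (b).} Let $\pi^X$ send a signal $s$ in the states $X\cup\{0\}$ and another signal in all remaining states. Then $X_s=X$. If $e\cap X=\{j\}$, then (\ref{eq:scores}) equals $3$ for $a_j$, equals $2$ for $\mathsf{drop}$ and $\mathsf{all}$, and equals $0$ for every other action. Thus $a_j$ is the only optimal action. It follows that $r(s)\ge c_H(X)$, with equality by (\ref{eq:upper}). Now (\ref{eq:average}) gives $\ubar_1(\pi^X,\pi_2)=c_H(X)/N$.
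\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following classical fact \citep{GJS76}: given a simple unweighted graph $G$ and an integer $k$, it is NP-complete to decide whether $c_G^*\ge k$.

\begin{proof}
Apply Proposition~\ref{prop:cut} to a simple graph $G$ with $m$ edges. The common signal space can be any set of size at least $\max\{m,2\}$, and sender 1 can be given any set of two or more signals instead. Since $N=3m$ and $m<|\Omega|^2/2$, the choice $\eps=1/(3|\Omega|^2)$ gives $N\eps<1/2$.

From an $\eps$-best response, part (a) finds a set $X$ with $c_G(X)\ge c_G^*-N\eps>c_G^*-1$, which is a maximum cut. From an estimate of the best-response value $c_G^*/N$ within $\eps$, we recover $c_G^*$ by multiplying by $N$ and rounding. Finally, $1/|\Omega|^6\le\eps$ because $|\Omega|\ge2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:constant}}\label{app:constant}

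We use the following result \citep{Has01,TSSW00}: for every constant $\rho>16/17$, it is NP-hard to find a cut of size at least $\rho\,c_G^*$ in a given unweighted graph $G$, with parallel edges allowed. See \citet{CST01} for the removal of edge weights.

\begin{proof}
A uniformly random cut contains half of the edges on average, so $N=3m\le6c_G^*$. From an $\eps$-best response, Proposition~\ref{prop:cut}(a) finds a cut of size at least $c_G^*-N\eps\ge(1-6\eps)c_G^*$. For $\eps<1/102$ we have $1-6\eps>16/17$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:verify}}\label{app:verify}

\begin{proof}
Let $(G,k)$ be a Max-Cut instance, where $G=(V,E)$ has $m$ edges and, without loss of generality, $1\le k\le m$. Put $t=m-k+1$. Form a hypergraph $H$ on $V$ and two new vertices $y,z$. Its edges are $e\cup\{z\}$ for each $e\in E$, together with $t$ copies of $\{y\}$ and $t$ copies of $\{y,z\}$. Consider a set $X$ of vertices of $H$.
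\begin{itemize}
\item If $z\in X$, then exactly one of $\{y\}$ and $\{y,z\}$ meets $X$ in a single vertex. So $c_H(X)\le m+t$, with equality for $X=\{z\}$.
\item If $z\notin X$, then $c_H(X)=c_G(X\cap V)+2t\cdot\one[y\in X]$. The maximum over such sets is $c_G^*+2t$.
\end{itemize}
Hence $c_H(\{z\})=c_H^*$ if and only if $c_G^*+2t\le m+t$, that is, if and only if $c_G^*<k$.

Now take the game that Proposition~\ref{prop:cut} builds from $H$, and the pair $(\pi^{\{z\}},\pi_2)$. Sender 2 has no profitable deviation, since $u_2\equiv0$. Sender 1 obtains $c_H(\{z\})/N$, and her best-response value is $c_H^*/N$. So the pair is a Nash equilibrium if and only if $c_G^*<k$, and deciding this is coNP-hard.
\end{proof}

\end{document}
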